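# On the stability of a minimax theorem and the geometry of Banach spaces

Claude

*Autonomous unpublished manuscript*

## 1. Preliminaries.

Nikaidô [1] proved that a game has a value if its pay-off $K(x,y)$ is continuous and concave in $x$ on a compact convex set, and convex in $y$ on an arbitrary convex set. We allow concavity and convexity to fail by additive errors $\delta$ and $\varepsilon$, and determine how far apart the upper and lower values can then be.

Theorem 1 contains Nikaidô's theorem, but its error term grows with the number of strategies used. The main results, Theorems 2 and 3, remove this dependence.

- Theorem 2 bounds the gap by $O(\delta\log\frac1\delta+\varepsilon\log\frac1\varepsilon)$ when $x$ ranges over a weakly compact convex set in a Banach space of non-trivial type and $K$ is uniformly Lipschitz in $x$. The second player needs no topology.
- Theorem 3 finds the largest gap, with its exact leading constant, for pay-offs that are Lipschitz in both variables on weakly compact convex sets in two infinite-dimensional Banach spaces. If both spaces have trivial type, the gap need not become small at all.

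In §4 we treat bounded pay-offs on a unit ball without any continuity, and characterize the spaces in which the minimax theorem is stable. The estimates from above rest on Maurey's sampling argument [16].

All linear spaces are real and all strategy sets are non-empty. Logarithms are to the base 2, and

$$\Lambda(s)=s\log(1/s),\qquad \Lambda(0)=0 .$$

The function $\Lambda$ increases on $[0,1/e]$. We write $\Delta_m$ for the simplex of probability vectors in $R^m$, $S(E)$ for the closed unit ball of a Banach space $E$, and $p'=p/(p-1)$.

The space $E$ has *type* $p\in[1,2]$ with constant $T$ if

$$\mathbb E\Big\|\sum r_ix_i\Big\|\le T\Big(\sum\|x_i\|^p\Big)^{1/p}$$

for all finite families in $E$, the $r_i$ being independent random signs. Let $p(E)$ be the supremum of the types of $E$, and put

$$\iota(E)=p(E)'\in[2,\infty].$$

The type is *non-trivial* if $\iota(E)<\infty$. We use two known results.

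(A) (Maurey and Pisier [17].) If $E$ is infinite-dimensional, $p(E)\le r\le2$, $m\ge1$ and $\gamma>0$, then $E$ has a subspace $(1+\gamma)$-isomorphic to $\ell_r^m$.

(B) (Giesy [18], Pisier [19].) $E$ has non-trivial type if and only if $E^*$ has.

## 2. Minimax theorems with errors.

Let $X$ and $Y$ be convex sets, let $K:X\times Y\to R$, and let $\delta,\varepsilon\ge0$. We consider the following conditions, in which $0\le t\le1$.

(I) $K(x,y)$ is upper semicontinuous in $x$ for every $y$.

(II$_\delta$) $K(tx_1+(1-t)x_2,y)\ge tK(x_1,y)+(1-t)K(x_2,y)-\delta$.

(III$_\varepsilon$) $K(x,ty_1+(1-t)y_2)\le tK(x,y_1)+(1-t)K(x,y_2)+\varepsilon$.

By repeated halving of the index set, the last two inequalities extend to convex combinations of $n$ points, with errors $\delta\lceil\log n\rceil$ and $\varepsilon\lceil\log n\rceil$. The *gap* of the game is

$$\Gamma(K)=\inf_{y\in Y}\sup_{x\in X}K(x,y)-\sup_{x\in X}\inf_{y\in Y}K(x,y),$$

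read as $0$ when both terms are $-\infty$.

THEOREM 1. *Let $X$ be a compact convex set in a topological linear space, and let $K$ satisfy* (I), (II$_\delta$) *and* (III$_\varepsilon$). *For any $y_1,\dots,y_n\in Y$,*

$$\inf_y\sup_xK(x,y)\le\sup_x\min_jK(x,y_j)+(\delta+\varepsilon)\lceil\log n\rceil. \tag{1}$$

*The infimum of $\sup_x\min_jK(x,y_j)$ over all finite families is $\sup_x\inf_yK(x,y)$. In particular $\Gamma(K)=0$ if $\delta=\varepsilon=0$.*

PROOF. Put $c=\sup_x\min_jK(x,y_j)+\delta\lceil\log n\rceil$, and let $C\subset R^n$ be the convex hull of the vectors $(K(x,y_j))_j$, $x\in X$.

A point $z\in C$ lies in a polytope spanned by finitely many of these vectors. Move it in the direction $(1,\dots,1)$ as far as the polytope permits. The resulting point is a convex combination of at most $n$ of the vectors, so (II$_\delta$) gives $\min_jz_j\le c$.

Thus $C$ misses the open convex set $\{z:\min_jz_j>c\}$. Separation yields $\mu\in\Delta_n$ with $\sum\mu_jK(x,y_j)\le c$ on $X$. Now (III$_\varepsilon$), applied to $\sum\mu_jy_j$, gives (1).

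If $s>\sup_x\inf_yK$, the open sets $\{x:K(x,y)<s\}$ cover $X$, and finitely many of them suffice. This proves the second assertion. ∎

Compactness gives no control of $n$. To obtain a bound free of $n$ we need two lemmas.

LEMMA 1 (Maurey). *Let $E$ have type $p>1$ with constant $T$. Let $Z_1,\dots,Z_n$ be independent copies of a finitely valued random vector $Z$ with $\|Z\|\le L$. Then*

$$\mathbb E\Big\|\frac1n\sum Z_i-\mathbb EZ\Big\|\le2LT\,n^{-1/p'}.$$

PROOF. Let $(Z_i')$ be an independent copy of $(Z_i)$. By Jensen's inequality and symmetry, the left side is at most

$$\frac1n\,\mathbb E\Big\|\sum r_i(Z_i-Z_i')\Big\|\le\frac2n\,\mathbb E\Big\|\sum r_iZ_i\Big\|\le 2LTn^{1/p-1}.\qquad∎$$

We call $K$ *$L$-Lipschitz in $x$* if $|K(x,y)-K(x',y)|\le L\|x-x'\|$ for all $x,x',y$.

LEMMA 2. *Let $E$ have type $p>1$ with constant $T$, and let $X\subset S(E)$ be convex. Let $K$ be $L$-Lipschitz in $x$ and satisfy* (II$_\delta$) *and* (III$_\varepsilon$). *Then there is a function $\hat K$ on $E\times Y$, concave and $L$-Lipschitz in $x$ and satisfying* (III$_\varepsilon$), *such that*

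$$K\le\hat K\le K+k\delta+2LT\,2^{-k/p'}\quad\text{on }X\times Y \tag{2}$$

*for every integer $k\ge0$. Any Lipschitz condition of $K$ in $y$ holds for $\hat K$ too.*

PROOF. Define

$$\hat K(x,y)=\sup\Big\{\sum\lambda_iK(x_i,y)-L\Big\|x-\sum\lambda_ix_i\Big\|\Big\},$$

the supremum being over all finite convex combinations of points $x_i\in X$. It is finite, because $K(\cdot,y)$ is bounded. Mixing two combinations shows that $\hat K$ is concave in $x$. The Lipschitz conditions and (III$_\varepsilon$) hold for each expression in braces, and they pass to the supremum. Clearly $K\le\hat K$ on $X\times Y$.

Fix a combination, and let $Z=x_i$ with probability $\lambda_i$. Let $\bar Z$ be the average of $2^k$ independent copies $Z_h$ of $Z$. For $x\in X$,

$$K(x,y)\ge2^{-k}\sum_hK(Z_h,y)-k\delta-L\|x-\mathbb EZ\|-L\|\bar Z-\mathbb EZ\| .$$

Taking expectations and using Lemma 1, we get (2). ∎

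THEOREM 2. *Let $E$ have type $p>1$ with constant $T$, and let $E^*$ have type $q>1$ with constant $T^*$. Let $X\subset S(E)$ be convex and weakly compact, and let $Y$ be any convex set. If $K$ is $L$-Lipschitz in $x$ and satisfies* (II$_\delta$) *and* (III$_\varepsilon$), *then for all integers $k,l\ge0$*

$$\Gamma(K)\le k\delta+l\varepsilon+2L\big(T\,2^{-k/p'}+T^*2^{-l/q'}\big). \tag{3}$$

*In particular, if $L=1$ and $0<\delta,\varepsilon<1$, then*

$$\Gamma(K)\le p'\Lambda(\delta)+q'\Lambda(\varepsilon)+(1+2T)\delta+(1+2T^*)\varepsilon . \tag{4}$$

By (B), the hypothesis on $E$ and $E^*$ holds for suitable $p,q$ whenever $E$ has non-trivial type.

PROOF. Take $\hat K$ from Lemma 2, and a real number $s>\sup_{x\in X}\inf_y\hat K(x,y)$. Let $\Theta$ be the set of triples $(y,c,f)\in Y\times R\times E^*$ such that

$$\|f\|\le L,\qquad \hat K(x,y)\le c+f(x)\quad(x\in E).$$

By the Hahn–Banach theorem, for each $x$ and $y$ some triple $(y,c,f)\in\Theta$ gives equality at $x$.

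Consider the auxiliary game in which the minimizer chooses a finitely supported probability $\pi$ on $\Theta$ and pays $\mathbb E_\pi(c+f(x))$. This pay-off is affine in each variable and weakly continuous in $x$. Its lower value is that of $\hat K$. Theorem 1, with both errors zero, provides $\pi$ such that

$$\mathbb E_\pi c+\sup_{x\in X}(\mathbb E_\pi f)(x)<s .$$

Draw $2^l$ triples independently according to $\pi$, and let $\bar y,\bar c,\bar f$ be the averages of their components. By (III$_\varepsilon$),

$$\sup_{x\in X}\hat K(x,\bar y)\le l\varepsilon+\bar c+\sup_{x\in X}(\mathbb E_\pi f)(x)+\|\bar f-\mathbb E_\pi f\| .$$

By Lemma 1 in $E^*$, the expectation of the right side is less than $s+l\varepsilon+2LT^*2^{-l/q'}$. Some outcome $\bar y$ therefore satisfies this bound. Hence

$$\Gamma(\hat K)\le l\varepsilon+2LT^*2^{-l/q'}$$

on $X\times Y$, and (3) follows from (2). To obtain (4), take $k=\lceil p'\log(1/\delta)\rceil$ and $l=\lceil q'\log(1/\varepsilon)\rceil$. ∎

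The proof uses (II$_\delta$) and (III$_\varepsilon$) only for $t=1/2$. It also applies to an arbitrary set $Y$, provided that for any $y_1,y_2$ there is $y_3$ with $K(\cdot,y_3)\le\frac12K(\cdot,y_1)+\frac12K(\cdot,y_2)+\varepsilon$.

## 3. The exact size of the gap.

For Banach spaces $E$ and $F$, let $\Omega_{E,F}(\delta,\varepsilon)$ be the supremum of $\Gamma(K)$ over all weakly compact convex sets $X\subset S(E)$, $Y\subset S(F)$, and all pay-offs that are 1-Lipschitz in each variable and satisfy (II$_\delta$) and (III$_\varepsilon$).

THEOREM 3. *Let $E$ and $F$ be infinite-dimensional, and put*

$$\alpha=\iota(E),\quad\alpha^*=\iota(E^*),\quad\beta=\iota(F),\quad\beta^*=\iota(F^*).$$

*If at least one of $E,F$ has non-trivial type, then, as $\delta$ and $\varepsilon$ tend to zero independently through positive values,*

$$\Omega_{E,F}(\delta,\varepsilon)\sim\min\big\{\alpha\Lambda(\delta)+\alpha^*\Lambda(\varepsilon),\ \ \alpha\Lambda(\delta)+\beta\Lambda(\varepsilon),\ \ \beta^*\Lambda(\delta)+\beta\Lambda(\varepsilon)\big\}. \tag{5}$$

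*If both have trivial type, then $\Omega_{E,F}(\delta,\varepsilon)\ge1/252$ whenever $\delta+\varepsilon>0$.*

Here $\sim$ means that the ratio tends to 1. Taking $F=\ell_1$, we see that in an infinite-dimensional $E$ the coefficients in (4) cannot be lowered below $\iota(E)$ and $\iota(E^*)$.

The estimate from below requires three more lemmas. For $2\le\rho<\infty$, let $N_\rho(z)$ be the norm of $z$ in $\ell_{\rho'}^m$. Note that $N_\rho\le N_\tau$ if $\rho\le\tau$. For $\mu\in\Delta_m$ and a set $J$ of indices, put $\mu(J)=\sum_{j\in J}\mu_j$, and let $\mu_J$ be obtained from $\mu$ by annulling the coordinates outside $J$. The entropy $H(\mu)=\sum\mu_j\log(1/\mu_j)$ satisfies the familiar inequality

$$H(t\mu+(1-t)\nu)\le tH(\mu)+(1-t)H(\nu)+1. \tag{6}$$

LEMMA 3. *For $\mu\in\Delta_m$, any set $J$ of indices and $\varepsilon\ge0$,*

$$N_\rho(\mu_J)+\varepsilon\sum_{j\in J}\mu_j\log(1/\mu_j)\ge\mu(J)\,\Lambda(\rho\varepsilon).$$

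PROOF. We may suppose $\varepsilon>0$ and $\mu(J)>0$. Put $\nu=\mu_J/\mu(J)$, $u=N_\rho(\nu)$, $r=\rho'$ and $s=\rho\varepsilon$. Concavity of the logarithm gives

$$(r-1)\sum\nu_j\log\nu_j\le\log\sum\nu_j^r,$$

that is, $H(\nu)\ge\rho\log(1/u)$. Since $\mu_j\le\nu_j$ on $J$, the left side in the lemma is at least $\mu(J)$ times

$$u+s\log(1/u)=\Lambda(s)+s\big(u/s-\log(u/s)\big)\ge\Lambda(s).\qquad∎$$

LEMMA 4. *Let $E$ be infinite-dimensional, and let $a,a^*$ be finite, with $2\le a\le\iota(E)$ and $2\le a^*\le\iota(E^*)$. For every $m$ there are $u_1,\dots,u_m\in S(E)$, $f_1,\dots,f_m\in E^*$ and a finite set $W\subset S(E)$ with the following properties. Here $u_z=\sum z_iu_i$, $f_z=\sum z_jf_j$, and $P$ is the seminorm $\operatorname{dist}(\cdot,\operatorname{span}W)$.*

(i) *$f_j(u_i)=0$ for all $i,j$.*

(ii) *$P(u_z)\ge N_a(z)/6$ and $\|f_z\|\le N_{a^*}(z)$ for all $z\in R^m$.*

(iii) *For every $\mu\in\Delta_m$ there is $w\in W$ with $f_\mu(w)\ge N_{a^*}(\mu)/3$.*

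PROOF. By (A), applied to $E^*$, choose the $f_j$ so that $N_{a^*}(z)/2\le\|f_z\|\le N_{a^*}(z)$. For each $\mu\in\Delta_m$ some $w\in S(E)$ satisfies (iii) with strict inequality. Compactness of $\Delta_m$ gives a finite $W$.

Choose finitely many functionals $h\in S(E^*)$ such that $\|w\|\le2\max_h|h(w)|$ on $\operatorname{span}W$. Let $E_0$ be the common kernel of these functionals and of the $f_j$, and let $d$ be its codimension. For $u\in E_0$ and $w\in\operatorname{span}W$ we have $\|w\|\le2\|u+w\|$, and hence $\|u\|\le3\|u+w\|$. Thus $P(u)\ge\|u\|/3$ on $E_0$.

By (A) there is a linear map $U:\ell_{a'}^{m(d+1)}\to E$ with $\|z\|/2\le\|Uz\|\le\|z\|$. Divide the coordinates into $m$ blocks of length $d+1$. Each block supports a unit vector that $U$ maps into $E_0$. These unit vectors span an isometric copy of $\ell_{a'}^m$, and their images are the required $u_i$. ∎

LEMMA 5. *For every $n$ there are $m$ and an $m\times m$ matrix $A$ of zeros and ones with the following properties. On any set of at most $n$ columns, more than $n$ rows are identically 1. On any set of at most $n$ rows, more than $n$ columns are identically 0.*

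PROOF. Choose the entries by independent tosses of a fair coin. For a fixed set of at most $n$ columns, the rows are suitable independently, each with probability at least $2^{-n}$. The probability that at most $n$ rows are suitable decreases exponentially in $m$. The same holds for a fixed set of rows. There are at most $2(m+1)^n$ sets to consider, so a large $m$ will do. ∎

The next lemma constructs the extremal games.

LEMMA 6. *Let $E$ and $F$ be infinite-dimensional. Let $a,a^*,b,b^*\in[2,\infty)$ satisfy*

$$a\le\iota(E),\quad a^*\le\iota(E^*),\quad b\le\iota(F),\quad b^*\le\iota(F^*),\quad a^*\le b,\quad b^*\le a .$$

*Let $0\le a\delta\le1/e$, $0\le b\varepsilon\le1/e$ and $0<\eta<1$. Then there are finite sets $X_0\subset2S(E)$, $Y_0\subset2S(F)$ and a function $K$ on $E\times F$, 63-Lipschitz in each variable and satisfying* (II$_\delta$) *and* (III$_\varepsilon$), *such that*

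$$\Gamma(K)\ge\min\{\Lambda(a\delta)+\Lambda(a^*\varepsilon),\ \Lambda(b^*\delta)+\Lambda(b\varepsilon)\}-8\eta \tag{7}$$

*on $X\times Y$, for all convex sets with $X_0\subset X\subset2S(E)$ and $Y_0\subset Y\subset2S(F)$.*

PROOF. Fix an integer $n\ge(2/\eta)^{\max(a,b)}$, and take $m$ and $A$ from Lemma 5. Apply Lemma 4 to $E,a,a^*$, obtaining $u_i,f_j,W,P$. Apply it to $F,b,b^*$, and call the corresponding objects $v_j,g_i,W',Q$. Put

$$X_0=\{u_i+w:1\le i\le m,\ w\in W\},\qquad Y_0=\{v_j+w':1\le j\le m,\ w'\in W'\},$$

$$G=\min\{\Lambda(b\varepsilon)-\Lambda(a^*\varepsilon),\ \Lambda(a\delta)-\Lambda(b^*\delta)\}\ge0 .$$

For $\lambda,\mu\in\Delta_m$ let

$$\begin{aligned}\Psi(x,y,\lambda,\mu)={}&3f_\mu(x)-3g_\lambda(y)+G\sum_{i,j}\lambda_iA_{ij}\mu_j-\delta H(\lambda)+\varepsilon H(\mu)\\&-60P(x-u_\lambda)+60Q(y-v_\mu),\end{aligned}$$

and define

$$K(x,y)=\max_\lambda\min_\mu\Psi(x,y,\lambda,\mu).$$

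Since $\|f_\mu\|\le1$ and $\|g_\lambda\|\le1$, this function is 63-Lipschitz in each variable.

Apart from the term $-\delta H(\lambda)$, the function $\Psi$ is jointly concave in $(x,\lambda)$. By (6), $\min_\mu\Psi$ is therefore jointly concave in $(x,\lambda)$ up to the error $\delta$. Maximizing in $\lambda$ gives (II$_\delta$). Likewise $\Psi$ is jointly convex in $(y,\mu)$ up to the error $\varepsilon$. So $\min_\mu\Psi$ satisfies (III$_\varepsilon$) for each $\lambda$, and so does $K$.

*The upper value.* Fix $y\in2S(F)$. Let $\mu^0\in\Delta_m$ minimize $Q(y-v_\mu)$, and put $J=\{j:\mu_j^0>1/n\}$. Then $|J|\le n$, and

$$N_b(\mu^0_{J^c})\le n^{-1/b}\le\eta. \tag{8}$$

Suppose that $g_i(y)>\eta$ for exactly $h$ indices $i$. Summing these inequalities and using Lemma 4(ii), we find $h\eta\le2h^{1-1/b^*}$, so $h\le n$. By Lemma 5 there is thus a row $i$ such that $g_i(y)\le\eta$ and $A_{ij}=1$ for all $j\in J$. Choose $w\in W$ with $3f_{\mu^0}(w)\ge N_{a^*}(\mu^0)$, and put $x=u_i+w\in X_0$.

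Let $\mu\in\Delta_m$ be arbitrary, and write $d=N_b(\mu-\mu^0)$. By the choice of $\mu^0$,

$$d\le6Q(v_\mu-v_{\mu^0})\le12Q(y-v_\mu).$$

Since $a^*\le b$, we also have

$$3f_\mu(x)=3f_\mu(w)\ge N_{a^*}(\mu^0)-3d\ge N_{a^*}(\mu)-4d .$$

At the vertex $\lambda=e_i$, both $H(\lambda)$ and $P(x-u_\lambda)$ vanish. Using (8), Lemma 3 and the definition of $G$, we obtain

$$\begin{aligned}\Psi(x,y,e_i,\mu)&\ge N_{a^*}(\mu)+d+G\mu(J)+\varepsilon H(\mu)-3\eta\\&\ge N_{a^*}(\mu_J)+N_b(\mu_{J^c})+G\mu(J)+\varepsilon H(\mu)-4\eta\\&\ge\mu(J)\big(G+\Lambda(a^*\varepsilon)\big)+\mu(J^c)\Lambda(b\varepsilon)-4\eta\\&\ge G+\Lambda(a^*\varepsilon)-4\eta .\end{aligned}$$

As $\mu$ was arbitrary, $K(x,y)\ge G+\Lambda(a^*\varepsilon)-4\eta$.

*The lower value.* Fix $x\in2S(E)$. Let $\lambda^0$ minimize $P(x-u_\lambda)$, and put $I=\{i:\lambda_i^0>1/n\}$. As before, $|I|\le n$ and $N_a(\lambda^0_{I^c})\le\eta$, and there is a column $j$ such that $f_j(x)\le\eta$ and $A_{ij}=0$ for all $i\in I$. Choose $w'\in W'$ with $3g_{\lambda^0}(w')\ge N_{b^*}(\lambda^0)$, and put $y=v_j+w'\in Y_0$.

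For any $\lambda\in\Delta_m$, with $d=N_a(\lambda-\lambda^0)$, the same estimates give

$$d\le12P(x-u_\lambda),\qquad 3g_\lambda(y)\ge N_{b^*}(\lambda)-4d .$$

Consequently

$$\begin{aligned}\Psi(x,y,\lambda,e_j)&\le3\eta-N_{b^*}(\lambda)-d+G\lambda(I^c)-\delta H(\lambda)\\&\le4\eta-\lambda(I)\Lambda(b^*\delta)-\lambda(I^c)\big(\Lambda(a\delta)-G\big)\\&\le4\eta-\Lambda(b^*\delta).\end{aligned}$$

Hence $K(x,y)\le4\eta-\Lambda(b^*\delta)$.

The two estimates give $\Gamma(K)\ge G+\Lambda(a^*\varepsilon)+\Lambda(b^*\delta)-8\eta$, which is (7). ∎

PROOF OF THEOREM 3. *Estimate from above.* It is enough to treat those of the three expressions in (5) that are finite.

In (4) we may take $p'$ and $q'$ arbitrarily close to $\alpha$ and $\alpha^*$. Since $s=o(\Lambda(s))$ as $s\to0$, this gives the first expression, up to a factor $1+o(1)$. Exchanging the players and replacing $K$ by $-K$ gives the third.

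For the second, apply Lemma 2 to $K$ in the variable $x$, and then to $-\hat K$ in the variable $y$. The second step preserves concavity and the Lipschitz condition in $x$. We obtain a pay-off that is exactly concave–convex and is Lipschitz in $x$. It is weakly upper semicontinuous in $x$ by Mazur's theorem, so its gap is zero by Theorem 1. Thus $\Gamma(K)$ is at most the sum of the two errors furnished by (2). With the exponents chosen as in the proof of (4), this sum is $(1+o(1))(\alpha\Lambda(\delta)+\beta\Lambda(\varepsilon))$.

*Estimate from below.* Apply Lemma 6 with errors $126\delta$ and $126\varepsilon$, and pass to the pay-off $K(2x,2y)/126$ on the convex hulls of $\frac12X_0$ and $\frac12Y_0$. It is 1-Lipschitz in each variable and has errors $\delta,\varepsilon$. Letting $\eta\to0$, we get

$$\Omega_{E,F}(\delta,\varepsilon)\ge\frac1{126}\min\big\{\Lambda(126a\delta)+\Lambda(126a^*\varepsilon),\ \Lambda(126b^*\delta)+\Lambda(126b\varepsilon)\big\}, \tag{9}$$

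provided that $126a\delta$ and $126b\varepsilon$ do not exceed $1/e$. For fixed exponents, the right side is asymptotic to

$$\min\{a\Lambda(\delta)+a^*\Lambda(\varepsilon),\ b^*\Lambda(\delta)+b\Lambda(\varepsilon)\}.$$

In view of (B), this equals the right side of (5) under the following choices.

- If both spaces have non-trivial type, take $a=\alpha$, $b=\beta$, $a^*=\min(\alpha^*,\beta)$ and $b^*=\min(\alpha,\beta^*)$.
- If only $E$ has, take $a=b^*=\alpha$ and $a^*=b=\alpha^*$.
- If only $F$ has, take $a=b^*=\beta^*$ and $a^*=b=\beta$.

Finally, let both spaces have trivial type. Since $\Omega_{E,F}$ is non-decreasing in each argument, we may assume $0<\max(\delta,\varepsilon)\le1/1008$. Give all four exponents the value $\rho\ge2$ defined by $126\rho\max(\delta,\varepsilon)=1/4$. Then (9) yields $\Omega_{E,F}(\delta,\varepsilon)\ge\Lambda(1/4)/126=1/252$. ∎

## 4. Regularity of Banach spaces.

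When $X$ is a whole unit ball, boundedness can take the place of the Lipschitz condition. We call $E$ regular if it is reflexive, as in [1].

THEOREM 4. *Let $E$ be regular, and let $E$ and $E^*$ have types $p,q>1$ with constants $T,T^*$. Let $Y$ be any convex set, and let $K:S(E)\times Y\to[0,1]$ satisfy* (II$_\delta$) *and* (III$_\varepsilon$), *where $0<\eta=\delta+\varepsilon<1$. Then, without any assumption of continuity,*

$$\Gamma(K)\le2(p'\delta+q'\varepsilon)\log(1/\eta)+(4+2T+2T^*)\eta .$$

PROOF. The set $X=(1-\eta)S(E)$ is weakly compact. By (II$_\delta$),

$$K((1-\eta)x,y)\ge K(x,y)-\eta-\delta\qquad(x\in S(E)).$$

Restriction to $X$ thus lowers the upper value by at most $\eta+\delta$, and it does not raise the lower value.

Let $x,x'\in X$ and $d=\|x-x'\|>0$. The point $z=x'+\eta(x'-x)/d$ belongs to $S(E)$, and $x'=(\eta x+dz)/(\eta+d)$. Hence $K(x',y)\ge K(x,y)-d/\eta-\delta$. It follows that

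$$K_1(x,y)=\sup_{x'\in X}\big(K(x',y)-\|x-x'\|/\eta\big)$$

satisfies $K\le K_1\le K+\delta$ on $X\times Y$. This function is $\eta^{-1}$-Lipschitz in $x$, and it inherits (II$_\delta$) and (III$_\varepsilon$). Therefore

$$\Gamma(K)\le\Gamma(K_1)+\eta+2\delta .$$

Apply (3) to $K_1$, with $k=\lceil2p'\log(1/\eta)\rceil$ and $l=\lceil2q'\log(1/\eta)\rceil$. ∎

Let $\omega_E(\eta)$ be the supremum of $\Gamma(K)$ over all convex sets $Y$ and all pay-offs $K:S(E)\times Y\to[0,1]$ satisfying (II$_\eta$) and (III$_\eta$).

THEOREM 5. *We have $\omega_E(\eta)\to0$ as $\eta\to0$ if and only if $E$ is regular and has non-trivial type. If such a space is infinite-dimensional, $\omega_E(\eta)$ is of exact order $\eta\log(1/\eta)$.*

PROOF. Sufficiency and the estimate from above follow from Theorem 4 and (B).

Let $E$ be infinite-dimensional. The rescaled pay-offs used in (9), with $F=\ell_1$, may also be played on $S(E)\times S(F)$, by Lemma 6. There they have oscillation at most 4. After adding a constant and dividing by 4, they take values in $[0,1]$. With all four exponents equal to 2, they show that $\omega_E(\eta)\ge c\,\eta\log(1/\eta)$ for small $\eta$, where $c>0$ is absolute. If $E$ has trivial type, the last choice of exponents in §3 shows that $\omega_E(\eta)\ge1/1008$ for every $\eta>0$.

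If $E$ is not regular, take $\Phi\in S(E^{**})\setminus E$, and use the game of [1, §4] in the form

$$K(x,f)=f(x)-\Phi(f),\qquad x\in S(E),\ f\in S(E^*).$$

This pay-off is affine in each variable and has values in $[-2,2]$. Its upper value is $0$, and its lower value is $-\operatorname{dist}(\Phi,S(E))<0$. After normalization it bounds $\omega_E$ away from zero. ∎

## 5. Uniformly convex spaces.

A uniformly convex Banach space is regular [1, §5]. It cannot contain almost isometric copies of $\ell_1^2$, so by (A) it has non-trivial type. Theorems 2 and 4 therefore apply to it.

For infinite-dimensional Hilbert spaces $E$ and $F$ the second-order term can be bounded as well. In (4) we have $p=q=2$ and $T=T^*=1$, and in (9) all exponents may be taken equal to 2. Thus, for $0<\delta,\varepsilon\le1/700$,

$$-16(\delta+\varepsilon)\le\Omega_{E,F}(\delta,\varepsilon)-2\Lambda(\delta)-2\Lambda(\varepsilon)\le3(\delta+\varepsilon).$$

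In other spaces the two errors can reinforce each other. For $E=F=\ell_r$ with $1<r<2$, we have $\alpha=\beta=r'$ and $\alpha^*=\beta^*=2$. Formula (5) becomes

$$\Omega_{\ell_r,\ell_r}(\delta,\varepsilon)\sim\min\{r'\Lambda(\delta)+2\Lambda(\varepsilon),\ 2\Lambda(\delta)+r'\Lambda(\varepsilon)\}.$$

When one error is much smaller than the other, the larger one enters with coefficient 2. Yet equal errors produce the gap $(r'+2+o(1))\Lambda(\varepsilon)$, which exceeds $4\Lambda(\varepsilon)$ for small $\varepsilon$. In particular, the fourth combination $\beta^*\Lambda(\delta)+\alpha^*\Lambda(\varepsilon)$ cannot be added to the minimum in (5).

## Notes and References

For $\delta=\varepsilon=0$, Theorem 1 is the theorem of Nikaidô [1], Kneser [2] and Fan [3], and its proof is a quantitative reading of the one in [1]. Later extensions, among them [4]–[10], weaken the convexity or the topological assumptions and keep an exact conclusion. Irle [6], for example, admits additive errors, but requires that they can be made arbitrarily small. Perchet and Vigeral [8] dispense with continuity for bounded concave–convex pay-offs when one set is bounded and finite-dimensional.

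Fixed additive errors go back to Hyers and Ulam [11], whose approximation by convex functions has a constant depending on the dimension. Casini and Papini [14] showed that this dependence cannot be removed. Aubin and Ekeland [12] estimate duality gaps by a lack of convexity measured over all finite convex combinations, whereas our conditions involve only two points.

The closest earlier work known to us is that of Bruck [13] and of Dilworth, Howard and Roberts [15], on approximately convex sets and functions in spaces of non-trivial type. Lemma 2 is essentially their principle, and entropy is a standard source of examples in that subject. Combined with the exact minimax theorem, the principle gives the middle expression in (5). That argument needs non-trivial type and a Lipschitz condition on both sides.

The sampling of supporting functionals in Theorem 2 is akin to the dimension-free Helly theorem of [20] and to the sparse strategies of [21]. Lemma 5 is an argument of Erdős [22]. What we believe to be new is the stability of the minimax theorem under hypotheses on one player's space alone, the construction in Lemma 6, and the formula (5). We do not know the best leading constant in Theorem 4.

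[1] H. Nikaidô, On a minimax theorem and its applications to functional analysis, J. Math. Soc. Japan, 5 (1953).

[2] H. Kneser, Sur un théorème fondamental de la théorie des jeux, C. R. Acad. Sci. Paris, 234 (1952).

[3] K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. U.S.A., 39 (1953).

[4] M. Sion, On general minimax theorems, Pacific J. Math., 8 (1958).

[5] H. König, Über das von Neumannsche Minimax-Theorem, Arch. Math., 19 (1968).

[6] A. Irle, A general minimax theorem, Z. Oper. Res., 29 (1985).

[7] S. Simons, A flexible minimax theorem, Acta Math. Hungar., 63 (1994).

[8] V. Perchet and G. Vigeral, A minmax theorem for concave-convex mappings with no regularity assumptions, J. Convex Anal., 22 (2015).

[9] M. I. A. Ghitri and A. Hantoute, A non-convex relaxed version of minimax theorems, arXiv:2308.09111 (2023).

[10] M. Bachir, Some new minimax theorems for generalized convexity, J. Convex Anal., 33 (2026).

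[11] D. H. Hyers and S. M. Ulam, Approximately convex functions, Proc. Amer. Math. Soc., 3 (1952).

[12] J.-P. Aubin and I. Ekeland, Estimates of the duality gap in nonconvex optimization, Math. Oper. Res., 1 (1976).

[13] R. E. Bruck, On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces, Israel J. Math., 38 (1981).

[14] E. Casini and P. L. Papini, A counterexample to the infinity version of the Hyers and Ulam stability theorem, Proc. Amer. Math. Soc., 118 (1993).

[15] S. J. Dilworth, R. Howard and J. W. Roberts, On the size of approximately convex sets in normed spaces, Studia Math., 140 (2000).

[16] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–81).

[17] B. Maurey and G. Pisier, Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach, Studia Math., 58 (1976).

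[18] D. P. Giesy, On a convexity condition in normed linear spaces, Trans. Amer. Math. Soc., 125 (1966).

[19] G. Pisier, Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$, C. R. Acad. Sci. Paris, 277 (1973).

[20] K. Adiprasito, I. Bárány, N. H. Mustafa and T. Terpai, Theorems of Carathéodory, Helly, and Tverberg without dimension, Discrete Comput. Geom., 64 (2020).

[21] R. J. Lipton and N. E. Young, Simple strategies for large zero-sum games with applications to complexity theory, Proc. 26th ACM Symposium on Theory of Computing (1994).

[22] P. Erdős, On a problem in graph theory, Math. Gazette, 47 (1963).
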